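# EXACT WORST-CASE LARGE DEVIATION RATES OF NEAREST NEIGHBOR REGRESSION FUNCTION ESTIMATES BASED ON φ-MIXING OBSERVATIONS WITHOUT TIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X,Y)$ be a random vector in the plane with distribution function (d.f.) $H$. Suppose that $X$ has distribution $\mu$ and a continuous d.f. $F$. Yang (1981) and Stute (1984) estimated $m(x)=E(Y|X=x)$ by

$$m_n(x)=\frac1{na_n}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big),\tag{1.1}$$

where $F_n$ is the empirical d.f. of $X_1,\dots,X_n$.

For independent observations, Stute proved asymptotic normality at $\mu$-almost every $x$, with no smoothness of $m$. Yoshihara (1988) obtained the same limit under $*$-mixing at a polynomial rate. Under $\phi$-mixing at that rate, he obtained a normal limit whenever the limiting variance exists and is positive. Mehra, Ramakrishnaiah and Sudhakara Rao (1991) treated strong mixing.

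We determine how far into the tails the agreement with the independent case extends, for $\phi$-mixing observations with no ties among the $X_i$. For bounded responses, the probability of a sufficiently small fixed error has the same exponential rate as under independence, however slow the mixing is. Under $*$-mixing this is true of errors of every size.

Under $\phi$-mixing there is a critical level. Beyond it we find the worst possible rate, which depends on the mixing coefficients only through $\inf_l\phi(l)^{1/l}$. When $na_n\ge\log^2n$ and the conditional law of $Y$ reaches both ends of its range, this rate is attained by a geometrically mixing example. The design in the example has bounded joint densities, and Yoshihara's limiting variance is that of the independent case. With normal errors and a continuous kernel, even the speed can change, from $na_n$ to $(na_n)^{2/3}$, and we again find the best constant.

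Large deviations of kernel regression estimates were studied under continuity assumptions by Louani (1999) and Mokkadem, Pelletier and Thiam (2008) for independent data, and by Worms (2001) for certain Markov models. Samson (2000) gave concentration inequalities under $\phi$-mixing, and Gao, Hou and Lin (2026) bounded nearest neighbor distances under mixing. These works do not give the exact exponent for a class of $\phi$-mixing sequences.

The closest results concern ordinary averages of bounded variables. Bryc (1992) proved a large deviation principle for them under $*$-mixing and under superexponential $\phi$-mixing. The principle can fail for Doeblin chains; see Baxter, Jain and Varadhan (1991) and Bryc and Dembo (1996). For the local average (1.1) we obtain such a dichotomy together with the exact size of the failure.

Several ideas have earlier sources. Our example elaborates the chain that either stays put or restarts, whose extremal role for Hoeffding bounds was found by León and Perron (2004). The number $q_0$ below is analogous to the essential spectral radius in Wu (2004). The power $2/3$ occurs in the inequality of Merlevède, Peligrad and Rio (2011) for geometrically mixing sums, with unspecified constants.

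**2. Main results.** Let $\{(X_i,Y_i)\}$ be a two-sided strictly stationary sequence with marginal d.f. $H$. Write $\mathcal M_a^b$ for the $\sigma$-algebra of the observations with indices in $[a,b]$. In the following suprema, $A\in\mathcal M_{-\infty}^0$ and $B\in\mathcal M_l^\infty$ have positive probability. The sequence is called

(I) *$*$-mixing* if $\psi(l)=\sup|P(B|A)/P(B)-1|\to0$;

(II) *$\phi$-mixing* if $\phi(l)=\sup|P(B|A)-P(B)|\to0$.

Our basic assumption is

(A) the sequence is $\phi$-mixing, $F$ is continuous, and $P(X_0=X_l)=0$ for all $l\ge1$.

The last requirement holds if the law of each $(X_0,X_l)$ has a density with respect to $\mu\times\mu$, in particular if $\psi(1)<\infty$. Put

$$\phi_0(l)=\lim_{\epsilon\downarrow0}\ \sup_{P(B)\le\epsilon}P(B|A),\qquad q_0=\inf_{l\ge1}\phi_0(l)^{1/l}.\tag{2.1}$$

Under (II) we have $q_0\le\inf_l\phi(l)^{1/l}<1$. Under (I) we have $q_0=0$.

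Throughout, $K$ is Riemann integrable, vanishes outside $[-1,1]$ and has integral one. We assume that $a_n\to0$ and $k_n=na_n\to\infty$.

Let $Q_x$ be the conditional law of $Y$ given $X=x$. When $0\le Y\le1$, we define, for $0\le q<1$,

$$\Lambda(u)=\log\int e^{uy}Q_x(dy),\qquad \Lambda_q(u)=\max\{\Lambda(u),\ u^++\log q\},\tag{2.2}$$

$$L_q(\theta)=\int_{-1}^1\Lambda_q(\theta K(t))\,dt,\qquad I_q(y)=\sup_\theta\{\theta y-L_q(\theta)\}.\tag{2.3}$$

Here $u^+=\max(u,0)$, $\Lambda_0=\Lambda$, and the dependence on $x$ is suppressed. Clearly $I_q\le I_0$.

**Theorem 1.** *Suppose that (A) holds, $0\le Y\le1$ and $q_0\le q<1$. Then for $\mu$-almost all $x$, all closed $D\subset R$ and all open $G\subset R$,*

$$\limsup k_n^{-1}\log P(m_n(x)\in D)\le-\inf_DI_q,\tag{2.4}$$

$$\liminf k_n^{-1}\log P(m_n(x)\in G)\ge-\inf_GI_0.\tag{2.5}$$

If both bounds hold with the same lower semicontinuous function, we say that the *large deviation principle* (LDP) holds with that rate. Thus, in the setting of Theorem 1, $*$-mixing observations satisfy the LDP with the same rate $I_0$ as independent ones. The next theorem shows that neither bound can be improved.

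**Theorem 2.** *Let $0<q<1$, and suppose that $k_n\ge\log^2n$ for large $n$. There are increasing sequences of integers $\{n_r\}$ and $\{n_r'\}$ with the following property. For every $H$ with continuous $F$, there is a strictly stationary sequence with marginal d.f. $H$ such that:*

(i) *$\phi(l)\le q^l$ for all $l\ge1$.*

(ii) *For each $d$ there is a constant $C_d$ such that, for all distinct indices, the law of $(X_{i_1},\dots,X_{i_d})$ is at most $C_d\,\mu^d$.*

(iii) *Suppose $0\le Y\le1$. At $\mu$-almost every $x$ for which the support of $Q_x$ contains $0$ and $1$, and for every $K$, $m_n(x)$ satisfies the LDP with rate $I_q$ along $\{n_r\}$ and with rate $I_0$ along $\{n_r'\}$.*

Next we consider normal errors. For independent observations, the probability in (2.6) is exponentially small in $k_n$.

**Theorem 3.** *Let $Y_i=m(X_i)+\varepsilon_i$, where $m$ is bounded and $\varepsilon_i$ is standard normal and independent of $X_i$. Let $K$ be continuous on $R$, and put $\kappa=\max|K|$. Suppose that (A) holds, $0<q<1$ and $q\ge q_0$. Then for $\mu$-almost all $x$ and all $y>0$,*

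$$\limsup k_n^{-2/3}\log P(|m_n(x)-m(x)|\ge y)\le-\frac12\Big(\frac{3y\log(1/q)}{\kappa}\Big)^{2/3}.\tag{2.6}$$

*If $k_n\ge\log^2n$ for large $n$, equality holds for the sequence constructed in Theorem 2.*

The first corollary locates the critical level and gives the exact condition on the mixing rate.

**Corollary 1.** (i) *Let $Q_x$ be a nondegenerate law on $[0,1]$, and let $0\le q<1$. The set*

$$\Theta=\{\theta:\ \Lambda(\theta K(t))\ge(\theta K(t))^++\log q\ \text{ for almost all }t\}$$

*is an interval with $0$ in its interior. At $y=L_0'(\theta)$ we have $I_q(y)=I_0(y)$ if and only if $\theta\in\Theta$. In particular, $I_q=I_0$ near $m(x)$.*

(ii) *Let $0\le\bar\phi(l)\to0$, and let $k_n\ge\log^2n$ for large $n$. Consider all sequences satisfying (A), $0\le Y\le1$ and $\phi\le\bar\phi$. The LDP holds at $\mu$-almost all $x$ for every such sequence if and only if $\inf_l\bar\phi(l)^{1/l}=0$.*

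The second corollary concerns the error of the majority vote among the $k_n$ neighbors on each side of $x$.

**Corollary 2.** *In Theorem 1, let $Y\in\{0,1\}$ and $K=\frac121_{[-1,1)}$. Put $P_n=P(m_n(x)\ge\frac12)$. For $\mu$-almost all $x$ with $p=m(x)\in(0,\frac12)$,*

$$4p(1-p)\le\liminf P_n^{1/k_n}\le\limsup P_n^{1/k_n}\le\begin{cases}4p(1-p),&q\le2p,\\[2pt] q^2(1-p)/(q-p),&q>2p.\end{cases}$$

*For the sequence of Theorem 2, the first and last inequalities are equalities.*

**3. Auxiliary results.** In Sections 3 and 4, (A) is in force and $q_0\le q<1$, unless stated otherwise.

Put $U_i=F(X_i)$. Then $X_i=F^{-1}(U_i)$ a.s., and $m_n(x)$ is a.s. the estimate at $F(x)$ computed from the pairs $(U_i,Y_i)$. So we assume from now on that $\mu$ is uniform on $(0,1)$. We write $a=a_n$, $k=k_n$, $\mathcal F_i=\mathcal M_{-\infty}^i$ and

$$t_i=(x-X_i)/a,\qquad\rho_i=n\{F_n(x)-F_n(X_i)\}.$$

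Then $m_n(x)=k^{-1}\sum Y_iK(\rho_i/k)$. Since there are no ties, the $\rho_i$ are distinct consecutive integers, ordered like the $t_i$. Moreover, $\rho_i\ge0$ exactly when $t_i\ge0$.

The first lemma controls clusters of rare events. It does not require $Y$ to be bounded.

**Lemma 3.1.** *Let $s>0$ and $qe^s<1$. There is a constant $C$ with the following property. For any Borel set $D\subset R^2$ and any $b\ge1$, let $N=\#\{1\le i\le b:(X_i,Y_i)\in D\}$ and $\lambda=EN$. Then*

$$E(e^{sN}|\mathcal F_0)\le Ce^{C\lambda},\qquad E(e^{sN};N\ge1)\le C\lambda e^{C\lambda}.\tag{3.1}$$

*Proof.* Choose $l$ and $\alpha$ with $\phi_0(l)<\alpha<e^{-sl}$. There is $\epsilon_0>0$ such that $P(B|\mathcal F_0)\le\alpha$ whenever $B\in\mathcal M_l^\infty$ and $P(B)\le\epsilon_0$.

Suppose first that $\lambda\le\epsilon_0$. If the $j$-th visit to $D$ occurs at time $i$, then $N\ge j+l$ requires a visit during $[i+l,b]$. This last event belongs to $\mathcal M_{i+l}^\infty$ and has probability at most $\epsilon_0$. Summing over $i$, we get

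$$P(N\ge j+l|\mathcal F_0)\le\alpha P(N\ge j|\mathcal F_0)\qquad(j\ge1).$$

Hence

$$E(e^{sN}1_{\{N\ge1\}}|\mathcal F_0)\le C_1P(N\ge1|\mathcal F_0),\qquad C_1=\sum_{j\ge0}e^{s(j+1)l}\alpha^j<\infty.$$

Both inequalities follow in this case.

Now let $\lambda>\epsilon_0$. If $\lambda/b\le\epsilon_0$, divide $\{1,\dots,b\}$ into at most $1+2\lambda/\epsilon_0$ blocks, each with expected count at most $\epsilon_0$. Successive conditioning gives $E(e^{sN}|\mathcal F_0)\le(1+C_1)^{1+2\lambda/\epsilon_0}$. If $\lambda/b>\epsilon_0$, then $e^{sN}\le e^{s\lambda/\epsilon_0}$. This proves the first inequality, which implies the second when $\lambda>\epsilon_0$. □

For the rest of Sections 3 and 4, let $0\le Y\le1$.

**Lemma 3.2.** *Almost every $x\in(0,1)$ has the following two properties as $a\to0$:*

$$\int_{x-a}^{x+a}|Q_u(g)-Q_x(g)|\,du=o(a)\quad\text{for all }g\in C[0,1],\tag{3.2}$$

$$P(|X_0-x|\le a,\ |X_l-x|\le a)=o(a)\quad\text{for all }l\ge1.\tag{3.3}$$

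*Proof.* For (3.2), apply Lebesgue's differentiation theorem to a countable dense set of functions $g$.

For (3.3), put $p_j(u)=P(|X_l-X_0|\le1/j\,|\,X_0=u)$. Since there are no ties, $p_j\downarrow0$ almost everywhere. For small $a$, the probability in (3.3) is at most $\int_{x-a}^{x+a}p_j$. At a Lebesgue point of $p_j$, this equals $2a\,p_j(x)+o(a)$. Let $j\to\infty$. □

We call such points *regular*, and we fix a regular $x$. A function on $R\times[0,1]$ is called *simple* if it has the form

$$f(t,y)=\sum_j1_{E_j}(t)g_j(y),$$

with finitely many disjoint bounded intervals $E_j$ and continuous, possibly vector valued, $g_j$. Put $S_b(f)=\sum_{i=1}^bf(t_i,Y_i)$. For scalar $f$, put

$$\Psi(f)=\iint(e^{f(t,y)}-1)\,Q_x(dy)\,dt.$$

By (3.2),

$$a^{-1}E(e^{f(t_0,Y_0)}-1)\to\Psi(f).\tag{3.4}$$

Given $f$, we choose $M$ with all $E_j\subset[-M,M]$, and call $i$ a *visit* if $|t_i|\le M$. For large $n$ a visit has probability $p=2Ma$. We also put $\nu=\lfloor a^{-1/2}\rfloor$, so that $\nu p\to0$ and $\phi(\nu)\to0$.

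The next lemma uses the classical blocking argument for rare events; see Leadbetter, Lindgren and Rootzén (1983).

**Lemma 3.3.** *If $f$ is simple and $ab\to T\in(0,\infty)$, then $S_b(f)$ converges in law to the compound Poisson vector $\Pi_T$ with characteristic function $\exp\{T\Psi(\mathrm i\xi\cdot f)\}$.*

*Proof.* Let $N$ be the number of visits in $\{1,\dots,b\}$. Then $(N-1)^+$ counts the visits that are followed by another one. So, for every $L$,

$$E(N-1)^+\le b\sum_{l=1}^{L-1}P(0\text{ and }l\text{ are visits})+bp\{\phi(L)+bp\}.$$

By (3.3), $\limsup E(N-1)^+\le(2MT)^2$. Also,

$$\Big|e^{\mathrm i\xi\cdot S_b(f)}-1-\sum_{j=1}^b\big(e^{\mathrm i\xi\cdot f(t_j,Y_j)}-1\big)\Big|\le6(N-1)^+.$$

With (3.4) this gives

$$\limsup|Ee^{\mathrm i\xi\cdot S_b(f)}-1-T\Psi(\mathrm i\xi\cdot f)|\le24M^2T^2.\tag{3.5}$$

Now divide $\{1,\dots,b\}$ into $d$ nearly equal blocks, and delete the last $\nu$ indices of each. The deleted indices contain a visit with probability $o(1)$. The characteristic function of the remaining sum differs from the product over the blocks by $O(d\phi(\nu))$. By (3.5), each factor is $1+(T/d)\Psi(\mathrm i\xi\cdot f)+O(d^{-2})+o(1)$. Let $n\to\infty$ and then $d\to\infty$. □

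**4. Lemmas.** The first two lemmas use the same decomposition. Fix a large integer $T$. Divide the sample into $\lfloor k/T\rfloor$ consecutive blocks whose lengths differ by at most one. Each length $b$ satisfies $ab\to T$. For the block $\{1,\dots,b\}$, write

$$S_b(f)=S'+S''+S''',$$

where the three sums run over $(0,\nu]$, $(\nu,2\nu]$ and $(2\nu,b]$. Then

$$P(S''\ne0|\mathcal F_0)\le\phi(\nu)+\nu p\to0,\tag{4.1}$$

and $S'''$ converges in law to $\Pi_T$. All error terms in the conditional bounds below are nonrandom.

**Lemma 4.1.** *If $f$ is real and simple, and $qe^{\sup f}<1$, then*

$$\limsup k^{-1}\log Ee^{S_n(f)}\le\Psi(f).\tag{4.2}$$

*Proof.* Note that $\sup f\ge0$. Choose $s>0$ and $u>1$ with $u\sup f\le s$ and $qe^s<1$. By Lemma 3.1, $E(e^{uS_b(f)}|\mathcal F_0)$ and $E(e^{uS'''}|\mathcal F_\nu)$ are bounded by a constant $C_T$. The same lemma gives $E(e^{S'}|\mathcal F_0)\le C+o(1)$, where $C$ does not depend on $T$.

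By (4.1) and Hölder's inequality,

$$E(e^{S_b(f)}1_{\{S''\ne0\}}|\mathcal F_0)=o(1).$$

For every $A>0$,

$$E(e^{S'''}|\mathcal F_\nu)\le E\min(e^{S'''},A)+A\phi(\nu)+C_TA^{1-u}.$$

Let $n\to\infty$ and then $A\to\infty$. We find that the left side is at most $Ee^{\Pi_T}+o(1)=e^{T\Psi(f)}+o(1)$. Consequently, for large $n$,

$$E(e^{S_b(f)}|\mathcal F_0)\le E(e^{S'+S'''}|\mathcal F_0)+o(1)\le2Ce^{T\Psi(f)}.$$

Successive conditioning over the blocks bounds the left side of (4.2) by $\Psi(f)+T^{-1}\log(2C)$. Let $T\to\infty$. □

For an interval $E$, let $N(E)$ be the number of observations with $t_i\in E$, and let $\Sigma(E)$ be the sum of their responses. Take $f=\pm\delta1_E$ in Lemma 4.1, with small $\delta$. Markov's inequality then shows that, for bounded $E$,

$$N(E)/k\to|E|\quad\text{in probability}.\tag{4.3}$$

Put $h(u)=u\Lambda'(u)-\Lambda(u)$.

**Lemma 4.2.** *Let $E_j$ be finitely many disjoint bounded intervals, let $u_j\in R$, and let $\epsilon>0$. Given $\mathcal F_0$, the conditional probability that*

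$$\big|N(E_j)/k-|E_j|\big|<\epsilon\quad\text{and}\quad\big|\Sigma(E_j)/k-|E_j|\Lambda'(u_j)\big|<\epsilon\quad\text{for all }j$$

*is at least $\exp\{-k\sum_j|E_j|h(u_j)-o(k)\}$. The same is true if only the first $n-o(n)$ observations are used.*

*Proof.* Let $f$ have the coordinates $1_{E_j}(t)$ and $y1_{E_j}(t)$. Let $w$ have the coordinates $|E_j|$ and $|E_j|\Lambda'(u_j)$. We use the maximum norm.

The logarithmic moment generating function of $\Pi_1$ at $(\alpha_j,v_j)_j$ is $\sum_j|E_j|(e^{\alpha_j+\Lambda(v_j)}-1)$. Its gradient at $(-\Lambda(u_j),u_j)_j$ is $w$. So its Legendre transform at $w$ is $\lambda=\sum|E_j|h(u_j)$. Let $\delta>0$. By Cramér's theorem (Dembo and Zeitouni (1998), Theorem 2.2.30), for all large $T$,

$$P(\|\Pi_T-Tw\|<\epsilon T/3)\ge e^{-T(\lambda+\delta)}.$$

By Lemma 3.1, there is $A$, independent of $T$, such that $P(\|S'\|\le A|\mathcal F_0)\ge\frac12$ for large $n$. Take $T>3A/\epsilon$. Conditioning on $\mathcal F_\nu$ and using (4.1) and Lemma 3.3, we obtain, for large $n$,

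$$\begin{aligned}P(\|S_b(f)-Tw\|<2\epsilon T/3\,|\,\mathcal F_0)&\ge\tfrac12\{P(\|S'''-Tw\|<\epsilon T/3)-\phi(\nu)\}-o(1)\\&\ge\tfrac14e^{-T(\lambda+\delta)}.\end{aligned}$$

If every block satisfies the inequality on the left, then $\|S_n(f)-kw\|<\epsilon k$ for large $n$. Multiply the bounds over the blocks, and let $T\to\infty$ and $\delta\to0$. With $n-o(n)$ observations we still have $ab\to T$, so the proof is unchanged. □

We now pass from the positions $t_i$ to the ranks. Let $K_J$ equal $K(j/J)$ on $[j/J,(j+1)/J)$ for $-J\le j<J$, and zero elsewhere. Let $m_n^J$ be the corresponding estimate. By Riemann integrability, $\|K-K_J\|_1\to0$. Since the ranks are distinct,

$$|m_n(x)-m_n^J(x)|\le\|K-K_J\|_1+o(1),\tag{4.4}$$

where $o(1)$ is nonrandom. For the same reason, $m_n(x)$ is bounded by a constant.

Let $\Omega_n(M)$ be the event that $N([-M,0))>k$ and $N([0,M])>k$. On this event, every integer in $[-k,k)$ is the rank of exactly one observation, and that observation has $|t_i|\le M$. Apply (4.2) to $-1_{[-M,0)}$ and $-1_{[0,M]}$. Markov's inequality gives

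$$\limsup k^{-1}\log P(\Omega_n(M)^c)\le1-M(1-e^{-1}).\tag{4.5}$$

**Lemma 4.3.** *Let $q$ be any number in $[0,1)$. Suppose that, along some subsequence, (4.2) holds for all real simple $f$ with $qe^{\sup f}<1$. Then (2.4) holds along that subsequence.*

*Proof.* As $m_n(x)$ is bounded, the Chernoff upper bound for compact sets (Dembo and Zeitouni (1998), Theorem 4.5.3) reduces the assertion to

$$\limsup k^{-1}\log Ee^{\theta km_n(x)}\le L_q(\theta)\qquad(\theta\in R).\tag{4.6}$$

The function $\Lambda_q$ is Lipschitz with constant one. So by (4.4) it is enough to prove (4.6) for $K=K_J$.

Fix $q'\in(q,1)$, and put $s=\log(1/q')$. Define

$$g_j(y)=\theta K(j/J)\,y-\Lambda_{q'}(\theta K(j/J))\quad(-J\le j<J),\qquad g_{-J-1}=g_J=0.$$

The two terms of the maximum in (2.2) give, respectively,

$$Q_x(e^{g_j})\le1\qquad\text{and}\qquad g_j\le s.\tag{4.7}$$

Give observation $i$ the label $j(i)=\lfloor J\rho_i/k\rfloor$, truncated to $[-J-1,J]$. On $\Omega_n(M)$,

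$$\theta km_n(x)=\sum_{i:|t_i|\le M}g_{j(i)}(Y_i)+kL_{q'}(\theta)+O(1).\tag{4.8}$$

Divide $[-M,M]$ into $d$ equal cells. The label is nondecreasing in $t_i$, so at most $2J+1$ cells contain observations with different labels. Let $\mathcal C$ be the family of simple functions that vanish outside $[-M,M]$, equal $s$ on at most $2J+1$ cells, and equal one of the $g_j$ on each remaining cell. This family is finite and does not depend on $n$. The sum in (4.8) is at most $\max_{f\in\mathcal C}S_n(f)$.

By (4.7), every $f\in\mathcal C$ satisfies $qe^{\sup f}<1$ and $\Psi(f)\le(2J+1)2Me^s/d$. Therefore

$$\limsup k^{-1}\log E\big(e^{\theta km_n(x)};\Omega_n(M)\big)\le L_{q'}(\theta)+(2J+1)2Me^s/d.$$

Let $d\to\infty$. By (4.5) and the boundedness of $m_n(x)$, the complement of $\Omega_n(M)$ does not affect the bound if $M$ is large. Finally, let $q'\downarrow q$. □

The last lemma describes a configuration whose cost is close to $I_q$. In it, $\beta_j$ is the fraction of the $j$-th group of neighbors that will be supplied by a single cluster.

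**Lemma 4.4.** *Let $q$ be any number in $[0,1)$, let $G$ be open, and let $\lambda>\inf_GI_q$. Then there are an integer $J$, a number $\epsilon>0$, and numbers $\beta_j\in[0,1)$, $e_j\in\{0,1\}$, $u_j\in R$ $(-J\le j<J)$ with the following properties.*

(i) *We have*
$$J^{-1}\sum_j\{\beta_j\log(1/q)+(1-\beta_j)h(u_j)\}<\lambda.$$
*If $q=0$, all $\beta_j$ vanish and the first term is omitted.*

(ii) *Let $E_{-J},\dots,E_{J-1}$ be consecutive intervals, closed on the left and open on the right, with $|E_j|=(1-\beta_j)/J$ and $E_0$ starting at $0$. Put $z_j=\beta_je_j+(1-\beta_j)\Lambda'(u_j)$. For large $n$, the inequalities*

$$|N(E_j)/k-1/J|<\epsilon,\qquad|\Sigma(E_j)/k-z_j/J|<\epsilon\qquad(-J\le j<J)\tag{4.9}$$

*imply $m_n(x)\in G$.*

*Proof.* The function $I_q$ is convex and lower semicontinuous on the line. So there is $y\in G$, in the relative interior of its domain, with $I_q(y)<\lambda$. For some $\theta$, this $y$ lies between the left and right derivatives of $L_q$ at $\theta$, and $I_q(y)=\theta y-L_q(\theta)$.

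Put $u(t)=\theta K(t)$ and $e(t)=1_{\{u(t)>0\}}$. The second term in (2.2) can attain the maximum only where $u(t)\ne0$. Hence each one-sided derivative of $\theta\mapsto\Lambda_q(\theta K(t))$ is either $K(t)\Lambda'(u(t))$ or $K(t)e(t)$, and it is the derivative of a term attaining the maximum.

Integrate these one-sided derivatives and take a convex combination. We obtain a measurable function $\beta$ with values in $[0,1]$, identically zero if $q=0$, such that

$$y=\int_{-1}^1K\{\beta e+(1-\beta)\Lambda'(u)\}\,dt,\qquad\Lambda_q(u)=\beta(ue+\log q)+(1-\beta)\Lambda(u).$$

It follows that

$$I_q(y)=\int_{-1}^1\{\beta\log(1/q)+(1-\beta)h(u)\}\,dt.$$

Approximate $\beta$, $e$ and $u$, boundedly and in measure, by functions constant on the intervals $[j/J,(j+1)/J)$, with $\beta<1$. This gives (i) and $y'=\int Kz\,dt\in G$, where $z$ is the step function with values $z_j$. We may replace $J$ by any multiple without changing these functions.

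Under (4.9), the sets $\{i:t_i\in E_j\}$ and $\{i:j/J\le\rho_i/k<(j+1)/J\}$ differ by at most $2(J\epsilon k+1)$ indices. By (4.4),

$$|m_n(x)-y'|\le2\|K-K_J\|_1+6J^2\epsilon\sup|K|+o(1).$$

Choose $J$ large and then $\epsilon$ small. □

**5. Proofs.**

*Proof of Theorem 1.* Let $x$ be regular. Lemmas 4.1 and 4.3 give (2.4). For (2.5), apply Lemma 4.4 with $q=0$ and any $\lambda>\inf_GI_0$. By Lemma 4.2, the event (4.9) has probability at least $e^{-k\lambda}$ for large $n$. □

*Proof of Theorem 2.* Put $n_0=1$. Choose integers $n_1<n_1'<n_2<n_2'<\cdots$ such that, for $r\ge1$,

$$\log n_r\ge r^4,\qquad a_{n_r'}\,n_r^2\le1/r,\qquad\log n_{r+1}\ge(n_r')^2.\tag{5.1}$$

Let $w_r=n_r^{-r}$ for $r\ge1$, and let $w_0=1-\sum_{r\ge1}w_r>0$. Since $k_n\ge\log^2n$ for large $n$,

$$\log(n_r/w_r)\le2(\log n_r)^{5/4}=o(k_{n_r}^{2/3}).\tag{5.2}$$

A *mark* is a triple $(\tau,\Delta,\sigma)$ drawn as follows. The type $\tau$ equals $r$ with probability $w_r$. The interval $\Delta$ is chosen uniformly among the $n_\tau$ equal subintervals of $(0,1)$. The variable $\sigma$ is an independent fair bit.

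Consider the Markov chain $\omega_i=(\tau_i,\Delta_i,\sigma_i,A_i)$ with the following transitions. With probability $q$, it keeps its mark and increases the age $A_i$ by one. With probability $1-q$, it *restarts* with a fresh mark and age $0$. The stretch from one restart up to the next is a *run*. We take the stationary version, in which the age is independent of the mark and $P(A_i=j)=(1-q)q^j$.

Given the chain, let all the variables $X_i$ and $W_i$ be independent, with $X_i$ uniform on $\Delta_i$ and $W_i$ uniform on $(q^{A_i+1},q^{A_i})$. Put

$$V_i=W_i\ \text{ if }\sigma_i=0,\qquad V_i=1-W_i\ \text{ if }\sigma_i=1.$$

Let $Y_i$ be the $V_i$-quantile of $Q_{X_i}$. Given $\tau_i$, the pair $(X_i,V_i)$ is uniform on the unit square. Hence $(X_i,Y_i)$ has d.f. $H$, both unconditionally and given $\tau_i$. During a run, the $X_i$ stay in one interval, while the responses move towards one end of their conditional distribution.

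Two copies of the chain that use the same restarts and fresh marks agree after $l$ steps with probability at least $1-q^l$. This proves (i).

By Hölder's inequality, the density of $(X_{i_1},\dots,X_{i_d})$ is at most

$$E\prod_{j=1}^dn_{\tau_{i_j}}\le\sum_rw_rn_r^d<\infty.$$

This proves (ii). In particular, (A) holds and $q_0\le q$.

To prove (iii), fix a regular $x$ such that the support of $Q_x$ contains $0$ and $1$. By Theorem 1, it remains to prove the upper bound with $I_0$ along $\{n_r'\}$ and the lower bound with $I_q$ along $\{n_r\}$.

*The sequence $n=n_r'$.* Let $f$ be any real simple function. By (5.1), a type larger than $r$ occurs in the sample with probability $O(ne^{-n^2})$. Since $S_n(f)=O(n)$, this event is negligible in (4.2). Put

$$\chi(\omega)=1_{\{\tau\le r\}}\,E(e^{f(t_0,Y_0)}-1\,|\,\omega_0=\omega).$$

Then $\sup|\chi|=O(an_r)$. By (3.4), $E\chi(\omega_0)=a\{\Psi(f)+o(1)\}$. Conditioning on the chain, we get

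$$E\big(e^{S_n(f)};\ \tau_1,\dots,\tau_n\le r\big)\le E\exp\sum_{i=1}^n\chi(\omega_i).$$

Let $\mathsf P$ be the transition operator. Put $\bar\chi=\chi-E\chi(\omega_0)$ and $\zeta=\sum_{l\ge0}\mathsf P^l\bar\chi$. The coupling above gives $\sup|\zeta|\le2\sup|\chi|/(1-q)$. Moreover,

$$\sum_{i=1}^n\bar\chi(\omega_i)=\sum_{i=1}^n\{\zeta(\omega_i)-\mathsf P\zeta(\omega_{i-1})\}+\mathsf P\zeta(\omega_0)-\mathsf P\zeta(\omega_n).$$

The terms in braces are martingale differences of size $O(an_r)$. By Hoeffding's lemma and (5.1),

$$\log E\exp\sum_{i=1}^n\bar\chi(\omega_i)\le O(na^2n_r^2+an_r)=o(k).$$

So (4.2) holds along $\{n_r'\}$ for every real simple $f$. Lemma 4.3, with $0$ in place of $q$, gives the required upper bound.

*The sequence $n=n_r$.* Let $G$ be open, let $\lambda>\inf_GI_q$, and take the quantities given by Lemma 4.4. Call $u$ *good* if $Q_u$ gives mass greater than $\eta$ to each of the $\epsilon/4$-neighborhoods of $0$ and $1$. Apply (3.2) to continuous bump functions at $0$ and $1$. If $\eta>0$ is small enough, the points of $x-aE_j$ that are not good have measure $o(a)$.

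The interval $x-aE_j$ contains $k|E_j|-O(1)$ of the $n$ equal subintervals of $(0,1)$. So in one of them, say $\Delta^{(j)}$, the good points have proportion $1-o(1)$.

Put $\ell_j=\lfloor\beta_jk/J\rfloor$ and $\ell=\sum\ell_j=o(n)$. Require the first $\ell$ time points to consist of consecutive stretches of lengths $\ell_j$, omitting those of length zero. The $j$-th stretch is to begin with a restart, keep the mark $(r,\Delta^{(j)},e_j)$ without a further restart, and have all its $X_i$ good. By (5.2), this has probability at least

$$\prod_j\frac{(1-q)w_r}{2n}\{q(1-o(1))\}^{\ell_j}=\exp\Big\{-\frac kJ\sum_j\beta_j\log\frac1q-o(k)\Big\}.\tag{5.3}$$

In the $j$-th stretch, $|Y_i-e_j|\le\epsilon/4$ as soon as $q^{A_i}<\eta$. This leaves only a bounded number of exceptions. So, with probability at least (5.3), the first $\ell$ observations contribute exactly $\ell_j$ to each $N(E_j)$, and contribute to each $\Sigma(E_j)$ an amount within $\epsilon k/3$ of $k\beta_je_j/J$.

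This last event belongs to $\mathcal F_\ell$. Condition on it, and apply Lemma 4.2, with $\epsilon/2$, to the other $n-\ell$ observations. By Lemma 4.4 (i), the event (4.9) has probability at least $e^{-k\lambda}$ for large $r$. By Lemma 4.4 (ii), so does $\{m_n(x)\in G\}$. □

*Proof of Theorem 3.* Put $c=\log(1/q)$. For a positive integer $T$, let $\varepsilon_i^T$ be $\varepsilon_i$ clipped to $[-T,T]$. The responses $m(X_i)+\varepsilon_i^T$ are bounded and have regression function $m$. Fix an $x$ which, for every $T$, is regular for these responses after they are mapped affinely into $[0,1]$.

*Upper bound.* Let $0<s<c$, and let $\gamma>0$ satisfy $\kappa(2\gamma)^{3/2}/(3s)<y$. By (4.5), $\Omega_n(4)$ fails with probability exponentially small in $k$. On $\Omega_n(4)$, the weights $k^{-1}K(\rho_i/k)$ sum to $1+o(1)$.

For responses in $[0,1]$, the function $L_q$ is differentiable at $0$, with derivative equal to the regression value at $x$. So $I_q$ vanishes only at that value. By Theorem 1, for each $\delta>0$, the estimate based on the clipped responses is within $\delta$ of $m(x)$, except with probability exponentially small in $k$.

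For integers $v\ge1$, put

$$N_v=\#\{i\le n:|t_i|\le4,\ |\varepsilon_i|>v\},\qquad\lambda_v=EN_v\le8ke^{-v^2/2}.$$

On $\Omega_n(4)$, clipping changes the estimate by at most $\kappa k^{-1}\sum_{v\ge T}N_v$.

Let $B=\gamma k^{2/3}$. For $v\le\sqrt{2B}$, the second inequality in (3.1) gives

$$P(sN_v>B-v^2/2+C\lambda_v)\le C\lambda_ve^{-B+v^2/2}\le8Cke^{-B}.$$

The probability that $N_v\ge1$ for some $v>\sqrt{2B}$ is at most $8ke^{-B}$. Hence, outside an event of probability at most $e^{-B+O(\log k)}$,

$$s\sum_{v\ge T}N_v\le\int_0^{\sqrt{2B}}\Big(B-\frac{v^2}2\Big)dv+C\sum_{v\ge T}\lambda_v\le k\Big\{\frac{(2\gamma)^{3/2}}3+8C\sum_{v\ge T}e^{-v^2/2}\Big\}.$$

The constant $C$ does not depend on $T$. Taking $T$ large and $\delta$ small, we see that the left side of (2.6) is at most $-\gamma$. Let $\gamma\uparrow\frac12(3sy/\kappa)^{2/3}$ and $s\uparrow c$. This proves (2.6).

*Lower bound.* In the sequence of Theorem 2 we have $\varepsilon_i=\Phi^{-1}(V_i)$, where $\Phi$ is the standard normal d.f. Let $n=n_r$. Let $\gamma$ satisfy $\kappa(2\gamma)^{3/2}/(3c)>y$, and put $\ell=\lceil\gamma k^{2/3}/c\rceil$. Choose $t^*$ with $|K(t^*)|=\kappa$.

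Consider the event that $\{1,\dots,\ell\}$ is a complete run with mark $(r,\Delta,1)$, where $\Delta$ contains $x-at^*$. By (5.2), its probability is

$$(1-q)^2q^{\ell-1}w_r/(2n)=\exp\{-(\gamma+o(1))k^{2/3}\}.\tag{5.4}$$

We condition on this event. Then $q^i<1-\Phi(\varepsilon_i)<q^{i-1}$ for $i\le\ell$. So $\varepsilon_1$ has a fixed law, and for $i\ge2$ the variable $\varepsilon_i$ lies between nonrandom bounds asymptotic to $\sqrt{2ci}$. Thus $k^{-1}\sum_{i\le\ell}Y_i$ and $k^{-1}\sum_{i\le\ell}|Y_i|$ both tend to $(2\gamma)^{3/2}/(3c)$ in probability.

The later observations have the stationary law conditioned on a restart at time $\ell+1$. That restart has the fixed probability $1-q$, so convergence and boundedness in probability carry over to them. By (4.3) and $\ell=o(k)$, we have $\max_{i\le\ell}|\rho_i/k-t^*|\to0$ in probability.

By the upper bound, the estimate formed from the later observations alone, with bandwidth $k/(n-\ell)$, tends to $m(x)$ in probability. Inserting the run changes their ranks by at most $\ell=o(k)$. This changes their contribution by $o_P(1)$. Indeed, $K$ is uniformly continuous, only indices with $|t_i|\le4$ contribute with probability tending to one, and $k^{-1}\sum_{i>\ell,\,|t_i|\le4}|Y_i|=O_P(1)$.

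Consequently, in conditional probability,

$$m_n(x)\to m(x)+K(t^*)\frac{(2\gamma)^{3/2}}{3c}.$$

By (5.4), the left side of (2.6) is at least $-\gamma$. Let $\gamma\downarrow\frac12(3cy/\kappa)^{2/3}$. □

*Proof of Corollary 1.* (i) The function $\Lambda(u)-u^+$ vanishes at $0$. It is nondecreasing for $u\le0$ and nonincreasing for $u\ge0$. As $K$ is bounded and $q<1$, the set $\Theta=\{\theta:L_q(\theta)=L_0(\theta)\}$ is an interval with $0$ in its interior.

Let $y=L_0'(\theta)$. Since $L_0$ is strictly convex, $v\mapsto vy-L_0(v)$ has its only maximum at $\theta$ and tends to $-\infty$ as $|v|\to\infty$. Since $L_q$ is continuous and $L_q\ge L_0$, we have $I_q(y)=I_0(y)$ exactly when $\theta\in\Theta$. Finally, $L_0'$ is continuous and strictly increasing, and $L_0'(0)=m(x)$.

(ii) Put $q=\inf_l\bar\phi(l)^{1/l}<1$. If $q=0$, apply Theorem 1. If $q>0$, then $q^l\le\bar\phi(l)$ for all $l$, so the sequence of Theorem 2 belongs to the class.

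Take $Q_x$ uniform on $[0,1]$. Then $\Lambda(u)-u^+\to-\infty$ as $|u|\to\infty$. So $L_q\ne L_0$, and hence $I_q\ne I_0$. The rate in an LDP is unique, so no LDP holds along the full sequence. □

*Proof of Corollary 2.* The functions $I_q$ and $I_0$ are convex, vanish at $p$, and are continuous at $\frac12$. By Theorems 1 and 2, it is enough to compute their values at $\frac12$. With $z=e^{\theta/2}$,

$$e^{-I_q(1/2)}=\inf_{z\ge1}z^{-1}\{\max(1-p+pz,\ qz)\}^2.$$

If $q\le2p$, the infimum is attained at $z=(1-p)/p$. If $q>2p$, it is attained at the crossing point $z=(1-p)/(q-p)$. Substitution gives the stated values. □

*Remark.* The dependence in Theorem 2 does not affect the limiting variance. Suppose that $EY^4<\infty$, and put $\xi_i=(Y_i-m(x))K(t_i)$. At almost every $x$ we have $E\xi_0=O(a)$, $E\xi_0^4=O(a)$ and

$$a^{-1}\operatorname{Var}\xi_0\to\sigma_1^2=\operatorname{Var}(Y|X=x)\int K^2.$$

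By Theorem 2 (i) and the covariance inequality for $\phi$-mixing sequences, $a^{-1}|\operatorname{Cov}(\xi_0,\xi_l)|\le Cq^{l/2}$. By Theorem 2 (ii),

$$E|\xi_0\xi_l|\le(E\xi_0^4)^{1/2}\,P(|t_0|\le1,|t_l|\le1)^{1/2}=O(a^{3/2})\qquad(l\ge1).$$

So the limit (2.7) in Yoshihara (1988) exists and equals $\sigma_1^2$. If $\sigma_1^2>0$ and his conditions on $K$ and $a_n$ hold, his Theorem 2 gives the same normal limit as for independent observations.
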